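# Stabilization from Data with $q$ Poisoned Channels: Gain Limits and Secure Randomized Probing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much closed-loop damage an adversary can cause by rewriting $q$ unknown channels of the offline record of an unknown linear plant. The plant has $m$ inputs, $p$ outputs, arbitrary order, and a linear-quadratic condition number at most $\kappa$. The record is sufficiently exciting and accurate before the attack, and the online measurements are noisy but not attacked. We construct a randomized output-feedback controller whose gain from disturbances to state and input, including the whole learning transient, is at most $\sqrt m\,\exp(O(q\log^2(\kappa/\delta)))$ with probability $1-\delta$. It needs neither protected channels nor sensor redundancy. For large $\kappa$ and $q\le\min(m,p)$, every randomized design has worst-case median gain at least $\sqrt m\,\exp(\Omega(q\log\kappa+\log^2\kappa))$. The dependence on each of $m$, $q$ and $\kappa$ is therefore optimal when the other two are fixed, up to constants in the exponent. Deterministic designs have worst-case gain exponential in $m$ even when $q=1$. We do not claim that the controller is computationally efficient.

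## I. Introduction

Direct data-driven methods such as DeePC replace a plant model by a recorded trajectory [2], [3]. An adversary who edits that record can destabilize the resulting loop [4], [5]. Shinohara, Sandberg and Johansson [1] showed that such edits cannot be detected from the record, however few channels they affect. They also showed that channels which may all be corrupted have no worst-case value. Their Secure DeePC repairs the record from online measurements, provided that there is no noise, the inputs are protected, and the protected outputs make the plant observable. Its guarantee begins after a transient whose size is not bounded.

This leaves a quantitative question. If poisoning cannot be detected in advance, how large an excursion must the plant suffer before the controller has corrected it?

Discarding the record is expensive. Finite-gain control of unknown plants goes back to [6], but Chen and Hazan [7] proved that its cost can be exponential in the order $n$. For fully actuated plants with measured state, [8] attains gain $\exp(O(n\log n))$ at fixed conditioning. Other work exploits a small number of unstable modes [9], solves a scalar problem exactly [10], or bounds the regret when a parameter matrix has low rank [11]. These results do not answer our question, because a single poisoned sensor can conceal dynamics of high order with many unstable modes.

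We show that the cost is exponential in the number of poisoned channels and does not depend on the order. There are three contributions.

1. We prove lower bounds. One poisoned output forces gain $(\kappa/3)^{m-1}$ on deterministic designs. For large $\kappa$, $q\le\min(m,p)$ poisoned outputs force gain $\sqrt m\,\kappa^{c(q+\log\kappa)}$ on randomized designs.
2. We show that, for a sufficiently accurate record, $100q$ random input directions suffice to correct any model that explains the poisoned data. With high probability, the loss of conditioning is polynomial and independent of all dimensions.
3. We give a controller with gain at most $\sqrt m\,\kappa^{c'q\log\kappa}$ at constant confidence. It does not know the order, the poisoned set, or the size of the online disturbances.

We borrow growing probes and restarts from [7], [8], the selection of consistent models from [12], and the dual Youla coordinates from [13]. The second contribution is a causal counterpart of randomized range finding for matrices [14].

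Section II formulates the problem and Section III proves the lower bounds. Section IV constructs the controller. Section V gives an example, and Section VI states what remains open.

*Notation.* We write $|\cdot|$ for the Euclidean or spectral norm, $|\cdot|_F$ for the Frobenius norm, and $\sigma_i$ for singular values, which are zero beyond the rank. For signals, $\|\cdot\|$ is either the $\ell_2$ or the $\ell_\infty$ norm. All results hold for either choice, fixed in advance. The block Hankel matrix of depth $L$ is $\mathscr H_L$. The symbols $c,c',c_1,\dots$ denote positive absolute constants, and $c,c'$ may change between occurrences.

A *filter* is a formal series $F(\lambda)=\sum_{t\ge0}F_t\lambda^t$ with real matrix coefficients, acting by convolution on signals that vanish for $t<0$. For $T\le\infty$, put $[F]_T=\sum_{t<T}|F_t|$. This quantity is submultiplicative and bounds the gain of $F$ on the first $T$ samples. We write $F\equiv_T F'$ if $[F-F']_T=0$. A filter is *$\beta$-tame* if $\sum_te^{t/\beta}|F_t|\le\beta$.

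## II. Problem Statement

### A. System Description

The plant is
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+\eta(t),\tag{1}$$
with $u(t)\in\mathbb R^m$ and $y(t)\in\mathbb R^p$. Put $z=\mathrm{col}(u,y)$ and $\nu=|x(0)|+\|w\|+\|\eta\|$.

For $\kappa\ge2$, the class $\mathcal P_\kappa$ consists of the plants, of any order, with two properties:

- $|A|,|B|,|C|\le\kappa$.
- For each of the noise-free pairs $(A,B)$ and $(A^\top,C^\top)$, every unit initial state admits an input with $\sum_t(|x(t)|^2+|u(t)|^2)\le\kappa^2$.

Thus both Riccati solutions with identity weights have norm at most $\kappa^2$.

The *gain* of a causal controller on a plant is the least $\Gamma$ such that $\|\mathrm{col}(x,u)\|\le\Gamma\nu$ for all $x(0),w,\eta$. For a known plant in $\mathcal P_\kappa$, a gain polynomial in $\kappa$ is attainable by Lemma 1 below.

### B. Data Collection and Poisoning Attack

An offline experiment on (1) produces a record $\mathbf z$ on $[0,N-1]$. Let $\boldsymbol\nu$ be the value of $\nu$ for this experiment, measured in $\ell_2$, and let $\beta_0=\kappa^9$. The record is *$(\varepsilon,L,\sigma)$-accurate* for the plant if some $\beta_0$-tame $m\times(m+p)$ filter $F$ satisfies
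$$\mathscr H_L(F\mathbf z)\mathscr H_L(F\mathbf z)^\top\succeq\sigma^2I,\qquad \|\mathbf z\|_2\le\varepsilon\sigma\sqrt L,\qquad \boldsymbol\nu\le\varepsilon\sigma/\sqrt L.\tag{2}$$
For $F=[I\ \ 0]$, the first condition is quantitative persistency of excitation of the input [15]. Other choices of $F$ cover closed-loop experiments. The remaining conditions ask for a well-scaled record and little noise.

The adversary replaces at most $q\ge1$ of the $m+p$ scalar channels by arbitrary sequences, producing $\widetilde{\mathbf z}$. Input channels may be among them. As in [1], the online measurements are not attacked.

A *design* maps $\widetilde{\mathbf z}$ and $(\kappa,q,\varepsilon,L,\sigma)$ to a measurable causal controller. A randomized design also uses a random seed, drawn after the plant and $\widetilde{\mathbf z}$ are fixed. Since the gain is a supremum, the online disturbances may depend on the seed.

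### C. Plant Representation

A *$\beta$-model* is a square filter
$$U=\begin{bmatrix}S\\R\end{bmatrix},\qquad U^{-1}=[\,G\ \ H\,],$$
such that $U_0=I$ and both $U$ and $U^{-1}$ are $\beta$-tame. Here $R$ has $p$ rows and $H$ has $p$ columns. We call $R$ *$\beta$-regular* if it is the lower block of a $\beta$-model. The next lemma is the usual doubly coprime factorization [16] with explicit bounds.

**Lemma 1.** Every plant in $\mathcal P_\kappa$ has a $\beta_0$-model such that all its trajectories satisfy
$$\|Rz\|\le\beta_0\nu,\qquad \|x\|\le\beta_0(\|z\|+\nu).$$

*Proof.* The control Riccati solution $P$ and its gain $K$ satisfy $I\preceq P\preceq\kappa^2I$ and
$$P=I+K^\top K+(A+BK)^\top P(A+BK).$$
Hence $|K|\le\kappa$ and $|(A+BK)^t|\le\kappa e^{-t/(2\kappa^2)}$. Duality gives $K_o$ with the same bounds for $K_o$ and $A_o=A+K_oC$.

Let $\hat x(t+1)=A_o\hat x(t)+[B\ \ {-K_o}]z(t)$ with $\hat x(0)=0$, and define $Uz=\mathrm{col}(u-K\hat x,\ y-C\hat x)$. For $t\ge1$,
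$$U_t=-\begin{bmatrix}K\\C\end{bmatrix}A_o^{t-1}[B\ \ {-K_o}],\qquad (U^{-1})_t=\begin{bmatrix}K\\C\end{bmatrix}(A+BK)^{t-1}[B\ \ {-K_o}].$$
Both $x-\hat x$ and $x$ obey recursions with state matrix $A_o$. They are driven by $w+K_o\eta$ and by $w+K_o\eta+[B\ \ {-K_o}]z$, respectively. Also $Rz=C(x-\hat x)+\eta$. Summing geometric series gives tameness and both inequalities. ∎

Every plant in $\mathcal P_\kappa$ has accurate records. Take $F=S$, and let $S\mathbf z$ consist of one impulse of size $\sigma$ in each coordinate, with $L$ zeros before and after each. Then (2) holds when $L\ge4\beta_0^2m/\varepsilon^2$ and the noise is small enough.

## III. Fundamental Limitations on the Closed-Loop Gain

In this section, $\varepsilon,\sigma>0$ are arbitrary and $L$ is sufficiently large in terms of the other parameters. The inputs are not poisoned, $w=\eta=0$, and $|x(0)|=1$ online. Surplus outputs are identically zero.

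### A. Uninformative Records

**Lemma 2.** Consider a compact family of plants of fixed order, with at most $q$ nonzero outputs and no eigenvalue on the unit circle. There is one stored record that arises, for every plant in the family, by poisoning at most $q$ outputs of an accurate record.

*Proof.* Let the input be a long stretch of zeros followed by the impulse train just described. For each plant, take the square-summable solution of (1) on the whole time axis. By compactness, $\|\mathbf z\|_2/\sigma$ is bounded independently of the plant and of $L$. The state at time zero tends to zero uniformly as the initial stretch grows. So (2) holds with $F=[I\ \ 0]$. Now overwrite the outputs with zeros. ∎

On such a family, a design with a fixed seed is a single controller. To bound randomized designs, it therefore suffices to find a random plant that, with probability at least $3/4$, belongs to the family and defeats any given controller. Averaging then gives a fixed plant that defeats the design with that probability.

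We also use rotational invariance, as in [7]. Let $B$ have independent $\mathcal N(0,1/m)$ entries, and suppose that $u(t)$ depends on $B$ only through $Bu(0),\dots,Bu(t-1)$. Apply Gram–Schmidt to the inputs, inserting a new direction whenever an input supplies none. This gives an orthonormal basis $f_1,\dots,f_m$ with
$$u(t)\in\mathrm{span}\{f_i:i\le t+1\},\qquad Bf_1,\dots,Bf_m\ \text{ i.i.d. }\ \mathcal N(0,I/m).\tag{3}$$
Indeed, each $f_i$ is determined before $Bf_i$ is revealed. The same holds conditionally on any randomness independent of $B$.

### B. Failure of Deterministic Designs

**Proposition 1.** Let $\kappa\ge6$. For every deterministic design, there are a plant in $\mathcal P_\kappa$ and an accurate record with one poisoned output for which the gain is at least $(\kappa/3)^{m-1}$.

*Proof.* Let $a=\kappa/3$. The scalar plants $x(t+1)=ax(t)+b^\top u(t)$, $y=x$, with $|b|=1$ belong to $\mathcal P_\kappa$. Apply Lemma 2 and feed the controller $y(t)=a^t$. Choose $b$ orthogonal to its first $m-1$ inputs. For this plant and $x(0)=1$, these measurements are the true ones up to time $m-1$. ∎

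### C. Exponential Dependence on the Number of Poisoned Channels

**Proposition 2.** Let $\kappa$ exceed an absolute constant and let $100\le q\le\min(m,p)$. For every randomized design, there are a plant in $\mathcal P_\kappa$ and an accurate record with at most $q$ poisoned outputs for which the gain is at least $\sqrt m\,\kappa^{q/400}$ with probability at least $3/4$.

*Proof.* Take $n=\lfloor q/100\rfloor$, $a=\kappa/3$, $A=aI_n$ and $C=I_n$. Let $B$ be as in (3), and let $x(0)$ be an independent uniform unit vector.

The singular values of $B$ lie within $\sqrt{n/m}+r$ of $1$ except with probability $2e^{-mr^2/2}$ [17]. So they lie in $[1/2,3/2]$ with probability at least $0.99$. These plants form a compact family, and deadbeat control shows that it lies in $\mathcal P_\kappa$.

Choose a unit vector $h$ orthogonal to $Bf_1,\dots,Bf_{n-1}$ and depending only on them. If the gain is finite, the state is bounded, so
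$$h^\top x(0)=-\sum_{t\ge0}a^{-t-1}h^\top Bu(t).$$
The terms with $t<n-1$ vanish. Hence $|h^\top x(0)|\le a^{-n}Y\sup_t|u(t)|$, where
$$Y=\sum_{l\ge0}2^{-l}\Big(\sum_{i=n}^{\min(n+l,m)}(h^\top Bf_i)^2\Big)^{1/2},\qquad \mathbb EY\le 3/\sqrt m.$$
Each of the events $Y\le30/\sqrt m$ and $|h^\top x(0)|\ge0.1/\sqrt n$ has probability at least $0.9$. On their intersection, the gain is at least $a^n\sqrt{m/n}/300\ge\sqrt m\,\kappa^{n/2}$. ∎

### D. Superpolynomial Dependence on the Condition Number

One poisoned sensor can hide a sequence of unstable subsystems with increasing delays. The effort spent on stabilizing one of them excites the next before it becomes visible.

**Proposition 3.** Let $\kappa$ exceed an absolute constant. For every randomized design, there are a plant in $\mathcal P_\kappa$ and an accurate record with one poisoned output for which the gain is at least $\sqrt m\,\exp(c\log^2\kappa)$ with probability at least $3/4$.

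*Proof.* We use a consequence of the Remez inequality [18]. There is an absolute $c_0\in(0,1)$ such that every real polynomial $\pi$ of degree less than $s$ satisfies $|\pi(r)|\ge c_0^s\max_l|\pi_l|$ on at least $99\%$ of $[1/2,1]$. Put $g=(2e/c_0)^2$ and $s=\lfloor c\log\kappa\rfloor$, with $c$ small.

*Step 1: the plant.* Put $n_j=4^j$, $D_0=0$, and $D_j=sn_j$ for $j\ge1$. Let $\mu_0=1/g$. Draw $\mu_1,\dots,\mu_s$ uniformly from $[1/(2g),1/g]$ and $b$ from $\mathcal N(0,I_m/m)$, all independently. With $\bar u=b^\top u$ and $\Pi_j$ the cyclic shift on $\mathbb R^{n_j}$, define
$$\xi_j(t+1)=\mu_j^{-1/n_j}\Pi_j\xi_j(t)+e_1\bar u(t-D_j),\qquad y=\sum_{j=0}^se_1^\top\xi_j.$$
The state consists of $\xi_0,\dots,\xi_s$ and a delay line for $\bar u$. With probability at least $0.9$, we have $0.01\le|b|\le10$. This condition defines a compact family to which Lemma 2 applies.

*Step 2: membership in $\mathcal P_\kappa$.* The unitary Fourier transform splits block $j$ into modes
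$$\chi(t+1)=\zeta^{-1}\chi(t)+n_j^{-1/2}\bar u(t-D_j),\qquad \zeta^{n_j}=\mu_j.$$
The nodes $\zeta$ of block $j$ have Blaschke product $\mathcal B_j(\lambda)=(\lambda^{n_j}-\mu_j)/(1-\mu_j\lambda^{n_j})$.

At a node $\zeta$ of another block, $|\zeta^{n_j}|$ is either at most $g^{-4}$ or at least $(2g)^{-1/4}$. So $|\mathcal B_j(\zeta)|\ge1/(8g)$. At a node of block $j$, the remaining factors of $\mathcal B_j$ have product of modulus $(1-|\zeta|^2)|\mathcal B_j'(\zeta)|\ge\mu_j$. Thus, at every node, the Blaschke product of all the other nodes has modulus at least $(8g)^{-s-1}$.

Linear combinations of these products interpolate any conjugate-symmetric data of modulus at most $1$ by a function with real coefficients and $H^2$ norm $e^{O(s)}$.

For $\bar u\in\ell_2$, a mode is square summable exactly when
$$\chi(0)+n_j^{-1/2}\sum_{t\ge0}\zeta^{t+1}\bar u(t-D_j)=0.\tag{4}$$
Since $|\zeta|^{D_j}\ge(2g)^{-s}$, for a unit initial state (4) prescribes values of $\sum_{t\ge0}\bar u(t)\zeta^t$ of size $e^{O(s)}$. Interpolate them. Because $1-|\zeta|\ge c4^{-s}$, the resulting input and state have $\ell_2$ norm $e^{O(s)}$.

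In the dual pair, the modes are driven without delay and feed a nilpotent delay line, so the same argument applies. The matrix norms are $O(s)$. Hence the family lies in $\mathcal P_\kappa$ when the constant in the definition of $s$ is small.

*Step 3: one amplification.* Start from $\xi_0(0)=1$ with all other states zero, and put $A_j=\max_{t<D_j/2}|\bar u(t)|$ for $j\ge1$.

Fix $1\le j\le s$. The inputs before time $D_j$ do not depend on $\mu_j$. Let $i$ be the residue modulo $n_j$ of the first time attaining $A_j$. Call $j$ *successful* if
$$\Big|\sum_{l<s}\bar u(i+ln_j)\mu_j^l\Big|\ge c_0^sg^{-s/2}A_j.$$
By the Remez bound, this has probability at least $0.99$. By Markov's inequality, at most $s/2$ indices fail with probability at least $0.98$.

Suppose the gain is finite. Then all signals are bounded, so (4) holds at every node. The nodes of block $j$ are all the $n_j$-th roots of $\mu_j$, which gives $\sum_{l\ge0}\bar u(i+ln_j)\mu_j^l=0$. If $j$ is successful, some $l\ge s$ must therefore satisfy
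$$|\bar u(i+ln_j)|\ge(g/2)^lc_0^sg^{-s/2}A_j\ge e^lA_j.$$
Let $h\ge1$ be minimal with $i+ln_j<D_{j+h}/2$. If $h\ge2$, then $l\ge s4^{h-1}/2$. In all cases $l\ge sh$, and so
$$A_{j+h}\ge e^{sh}A_j.\tag{5}$$

*Step 4: iteration.* For block $0$, (4) reads $\sum_t\bar u(t)g^{-t-1}=-1$. So $|\bar u(t)|\ge e^t$ for some $t$. The first $j_0\ge1$ with $t<D_{j_0}/2$ satisfies $A_{j_0}\ge e^{s(j_0-1)}$.

Starting at $j_0$, jump by (5) at successful indices and advance by one at failed indices, until an index $j_*>s$ is reached. Since $A_j$ is nondecreasing and at most $s/2$ indices fail, $A_{j_*}\ge e^{s(j_*-1)/2}$.

Finally, (3) with $B=b^\top$ gives $|\bar u(t)|\le(t+1)Y|u(t)|$, where $Y^2=\sum_i(b^\top f_i)^2/i^2$ has mean at most $2/m$. So $Y\le5/\sqrt m$ with probability at least $0.9$. With probability at least $3/4$, all three events hold, and the gain is infinite or
$$\sup_t|u(t)|\ge\frac{\sqrt m\,e^{s(j_*-1)/2}}{5s4^{j_*}}\ge\sqrt m\,e^{s^2/4}.\qquad∎$$

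## IV. Secure Randomized Probing

The controller makes no attempt to locate the attack. It rests on three facts.

- Any model that explains the stored record has an error of approximate rank at most $2q$ at each frequency.
- The directions of this error vary with frequency, but a fixed set of $100q$ random input directions can correct all of them.
- A model that is accurate up to lag $T$ can be used for $2T$ steps at polynomial cost. This is long enough to learn a model that is accurate up to lag $2T$.

**Algorithm 1: Secure Randomized Probing**

1. Choose any plant in $\mathcal P_\kappa$ having an accurate record $\widehat{\mathbf z}$ that differs from $\widetilde{\mathbf z}$ in at most $q$ channels. Let $\hat U$ be its model from Lemma 1.
2. Put $k=100q$. Draw $\Omega\in\mathbb R^{m\times k}$ with independent $\mathcal N(0,1/k)$ entries.
3. Online, compute the residual $e=\hat Rz$, and choose $u$ so that $\hat Sz=\Omega v$.
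4. Generate $v$ from $e$ by the controller of Lemma 6, with $\beta=(\beta_0/\delta)^{c_1}$ and $c_1$ from Lemma 4.

Step 1 is feasible because the true plant qualifies. Step 3 is causal because $\hat U_0=I$. Let $U$ be the model of the true plant, and put $\Delta=R\hat G$ and $M=R\hat H$. Then
$$z=\hat G\Omega v+\hat He,\qquad R_c\,\mathrm{col}(v,e)=Rz,\qquad R_c\triangleq[\,\Delta\Omega\ \ M\,].\tag{6}$$

### A. Offline Stage: The Model Error Has Low Rank

**Lemma 3.** If $\varepsilon\le1/(10\beta_0^4)$, then $\sigma_{2q+1}(\Delta(\lambda))\le12\beta_0^6\varepsilon$ for all $|\lambda|=1$.

*Proof.* Fix $\lambda$, and let $F$ be the filter in (2) for $\widehat{\mathbf z}$. There is a complex matrix $\mathcal G$ with $|\mathcal G|\le\sqrt L/\sigma$ and
$$\mathscr H_L(F\widehat{\mathbf z})\,\mathcal G=\mathrm{col}(I,\lambda^{-1}I,\dots,\lambda^{1-L}I).$$
Index its rows from zero, and set $\mathcal G_j=0$ outside their range. For a signal $f$ on $[0,N-1]$, define
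$$\psi_t=\frac1L\sum_{i=0}^{L-1}\lambda^i\mathcal G_{t-i},\qquad \mathcal Z[f]=\sum_tf(t)\psi_t.$$
Then $\mathcal Z[F\widehat{\mathbf z}]=I$ and $|\mathcal Z[f]|\le\sqrt L\|f\|_2/\sigma$.

We have $\psi_{t+1}-\lambda\psi_t=(\mathcal G_{t+1}-\lambda^L\mathcal G_{t+1-L})/L$. So delaying $f$ by one step multiplies $\mathcal Z[f]$ by $\lambda$, up to an error of at most $2\|f\|_2/(\sigma\sqrt L)$. A $\beta_0$-tame filter $V$ has $\sum_tt|V_t|\le\beta_0^2$, and therefore
$$|\mathcal Z[Vf]-V(\lambda)\mathcal Z[f]|\le2\beta_0^2\|f\|_2/(\sigma\sqrt L).$$
Put $Z=\mathcal Z[\widehat{\mathbf z}]$ and $E=\mathcal Z[\mathbf z-\widehat{\mathbf z}]$. The matrix $E$ has at most $2q$ nonzero rows. With filters evaluated at $\lambda$, (2) and Lemma 1 give
$$|FZ-I|\le2\beta_0^2\varepsilon,\qquad|\hat RZ|\le3\beta_0^2\varepsilon,\qquad|R(Z+E)|\le3\beta_0^2\varepsilon.$$
Since $Z=\hat G\hat SZ+\hat H\hat RZ$, we get $|F\hat G\,\hat SZ-I|\le5\beta_0^4\varepsilon\le1/2$. Thus the square matrix $\hat SZ$ has an inverse of norm at most $2\beta_0^2$. Moreover,
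$$\Delta\,\hat SZ=-RE+R(Z+E)-R\hat H\hat RZ.$$
The first term has rank at most $2q$. The other two have total norm at most $6\beta_0^4\varepsilon$. ∎

### B. Random Compression of the Inputs

Compressing $\Delta$ at a single frequency is easy. The difficulty is to obtain a correction that is causal and stable, with a norm that does not grow with $q$. We use rotational invariance to reduce this to a corona problem for a single row.

We use the dimension-free corona theorem [19], [20]: *if a row $f$ of functions analytic in a disc satisfies $a\le|f|\le1$ there, then some analytic column $h$ satisfies $fh=1$ and $|h|\le ca^{-4}$.*

**Lemma 4.** There is an absolute constant $c_1$ with the following property. Let $0<\delta\le1/2$ and $\theta=\beta_0/\delta$. Suppose that $\sigma_{2q+1}(\Delta(\lambda))\le\varepsilon_1\triangleq m^{-2}\theta^{-c_1}$ for all $|\lambda|=1$. Then, with probability at least $1-\delta$, $R_c$ is $\theta^{c_1}$-regular and $|\Omega|\le\theta^{c_1}\sqrt m$.

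*Proof.* Let $\mathbb D_j$ be the disc of radius $\rho_j=\exp(2^{-j}/\beta_0)$, for $0\le j\le5$. Write $a\lesssim b$ for $a\le\theta^cb$. We set $\gamma=\theta^{c_2}$, choosing first $c_2$ and then $c_1$ sufficiently large. The constants in $\lesssim$ depend on neither.

By Cauchy's estimates, a function of $H^2$ norm at most $1$ on $\mathbb D_j$ has values and derivatives $\lesssim1$ on $\mathbb D_{j+1}$.

*Step 1: low rank on a larger disc.* On $\mathbb D_0$ we have $|\Delta|\le\beta_0^2$. Apply the three-circles theorem to the exterior power $\wedge^{4q+1}\Delta$, whose norm is $\sigma_1\cdots\sigma_{4q+1}$, using the radii $1$, $\rho_1$ and $\rho_0$. With the maximum principle, this bounds its norm on $\mathbb D_1$ by $\beta_0^{2(4q+1)}\varepsilon_1^{(2q+1)/2}$. Hence, on $\mathbb D_1$,
$$\sigma_{4q+1}(\Delta)\le\beta_0^2\varepsilon_1^{1/4}\le\gamma^{-11}/\sqrt m,\qquad|\Delta|_F\le\beta_0^2\sqrt k.\tag{7}$$

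*Step 2: a spectral factor with few small singular values.* Append an independent column $\omega\sim\mathcal N(0,I/k)$ to form $\Omega'=[\Omega\ \ \omega]$. The Gordon–Chevet inequality [14, Prop. 10.1] and Cauchy's estimates give
$$\mathbb E|\Delta_t\Omega'|\le\frac{|\Delta_t|_F+\sqrt{k+1}\,|\Delta_t|}{\sqrt k}\le3\beta_0^2\rho_1^{-t}.$$
Consider the event
$$\mathcal E=\Big\{\sum_t\rho_2^t|\Delta_t\Omega'|\le\gamma,\quad|\Omega'|_F/\sqrt m\le\gamma\Big\}.$$
Both random quantities have mean $\lesssim1$. As functions of the underlying standard Gaussians, both have Lipschitz constant $\lesssim k^{-1/2}$. Gaussian concentration gives $\Pr(\mathcal E^c)\le\delta e^{-k}/4$.

Fix $\Omega'\in\mathcal E$. Spectral factorization gives $\Phi$, bounded and analytic on $\mathbb D_2$ together with $\Psi=\Phi^{-1}$, such that on the boundary
$$\Phi^*\Phi=I+\gamma^{20}(\Delta\Omega')^*(\Delta\Omega').$$
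There, (7) gives $\sum_{i>4q}\sigma_i(\Delta\Omega')^2\le\gamma^{-20}$, so $|\det\Phi|^2\le e(1+\gamma^{22})^{4q}$. By the maximum principle, throughout $\mathbb D_2$,
$$|\Psi|\le1,\qquad|\Delta\Omega'\Psi|\le\gamma^{-10},\qquad|\det\Psi|\ge\gamma^{-48q}.\tag{8}$$
At each point, at most $48q$ of the $k+1$ singular values of $\Psi$ are therefore below $1/\gamma$.

*Step 3: the extra column is causally redundant.* Let $O$ be an independent Haar orthogonal matrix of size $k+1$, with last column $o$. Fix $\zeta\in\mathbb D_3$. Since $\mathrm{Re}(\Psi\Psi^*)\succeq\Psi\Psi^*/2$, there is a real orthogonal projection $\Pi$ of rank $r\ge(k+1)/2$ such that
$$|o^\top\Psi(\zeta)|\ge|\Pi o|/(\sqrt2\,\gamma).$$
For a standard Gaussian vector $\xi\in\mathbb R^{k+1}$ and $a>0$,
$$\Pr(|\Pi o|\le a)\le\mathbb E\exp\big((|\xi|^2-a^{-2}|\Pi\xi|^2)/4\big)\le2^{(k+1)/2}a^r\le(2a)^r.$$
So $|o^\top\Psi(\zeta)|\le2\gamma^{-2}$ has probability at most $(6/\gamma)^{k/2}$.

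The derivative of $\Psi$ is $\lesssim1$ on $\mathbb D_3$, and $k\ge100$. A union bound over a net of $\lesssim\gamma^4$ points shows that $|o^\top\Psi|\ge\gamma^{-2}$ on all of $\mathbb D_3$, except with probability $\delta e^{-k}/4$.

In that case, the corona theorem gives $h$ with $o^\top\Psi h=1$ and $|h|\le c\gamma^8$. The column $Y=O^\top\Psi h$ has last entry $1$, and (8) gives
$$|Y|\le c\gamma^8,\qquad|\Delta(\Omega'O)Y|\le c\gamma^{-2}.$$
Now $\Omega'O$ has the same distribution as $\Omega'$. Hence, except with probability $\delta e^{-k}/2$, there is an analytic column $f$ with
$$|f|\le c\gamma^8,\qquad|\Delta(\omega-\Omega f)|\le c\gamma^{-2}\qquad\text{on }\mathbb D_3.\tag{9}$$

*Step 4: every direction is causally redundant.* For $b\in\mathbb R^m$, define
$$Q(b)=\min_f\ \|f\|_{H^2(\mathbb D_3)}^2+\gamma^{20}\|\Delta(b-\Omega f)\|_{H^2(\mathbb D_3)}^2.$$
The minimizer is unique, has real coefficients, and is linear in $b$. Write it as $Xb$. Then $Q$ is a positive semidefinite quadratic form that is independent of $\omega$.

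By (9), $\Pr(Q(\omega)>c'\gamma^{16})\le\delta e^{-k}/2$. Given $\Omega$, the component of $\omega$ along a top eigenvector of $Q$ exceeds $1$ in modulus with probability at least $e^{-k}$. It follows that the top eigenvalue exceeds $c'\gamma^{16}$ with probability at most $\delta/2$.

So, with probability at least $1-\delta$, the event $\mathcal E$ holds and, on $\mathbb D_4$,
$$|X|\lesssim\gamma^8,\qquad|\Delta-\Delta\Omega X|\lesssim\gamma^{-2}.$$
For large $c_2$, the second quantity is at most $1/(2\beta_0^2)$.

*Step 5: completion to a model.* We have $\Delta\hat SH+M\hat RH=RH=I$. Therefore
$$H_c=\begin{bmatrix}X\hat SH\\\hat RH\end{bmatrix}\big(I-(\Delta-\Delta\Omega X)\hat SH\big)^{-1}$$
is a right inverse of $R_c$ on $\mathbb D_4$, with $|H_c|\lesssim\gamma^8$ and $|R_c|\lesssim\gamma$.

We finish by Tolokonnikov's completion argument [20]. By the Beurling–Lax theorem, the kernel of $R_c$ in $H^2(\mathbb D_4)$ is $\Theta H^2$, where $\Theta$ has real coefficients and is isometric on the boundary. Since $R_c$ has rank $p$, $\Theta$ has at most $k$ columns.

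The columns of $I-H_cR_c$ lie in this kernel. So $I-H_cR_c=\Theta S_c$ with $S_c$ analytic and $|S_c|\lesssim\gamma^9$. Thus $[\Theta\ \ H_c]\,\mathrm{col}(S_c,R_c)=I$, which forces both factors to be square.

Multiply $\mathrm{col}(S_c,R_c)$ on the left by the inverse of its value at zero. This leaves $R_c$ unchanged, because $R_c(0)=[0\ \ I]$. The result and its inverse are $\lesssim\gamma^{17}$ on $\mathbb D_4$. By Cauchy's estimates, they are $\theta^{c_1}$-tame for large $c_1$. ∎

### C. Online Stage: Doubling the Learned Lag

In this subsection, $\beta\ge2$ and $R$ is any unknown $\beta$-regular filter of size $p\times(k+p)$. We write $z=\mathrm{col}(v,e)$ and $Rz=d$. The controller chooses $v$ and measures $e$. Put $\beta_1=40\beta^7$ and $\varepsilon_0=1/(16\beta^6)$.

**Lemma 5.** Let $U'$ and $U''$ be $\beta$-models, and let $W=\mathrm{col}(S',R)^{-1}$.

(a) If $[RG']_T\le1/(2\beta^2)$, where $T\le\infty$, then $[W]_{2T}\le\beta_1$.

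(b) If $S'Z\equiv_TI$, $[RZ]_T\le\varepsilon_0$ and $[R''Z]_T\le\varepsilon_0$, then $[RG'']_T\le1/(4\beta^2)$.

*Proof.* (a) The identity $(RH')(R'H)=I-(RG')(S'H)$ and a Neumann series give $[(RH')^{-1}]_T\le2\beta^2$. Since
$$W=\big[\,G'-H'(RH')^{-1}RG'\quad H'(RH')^{-1}\,\big],$$
we get $[W]_T\le4\beta^3$. For finite $T$, let $\bar W$ consist of the first $T$ terms of $W$. The Newton step for power series inversion reads
$$W\equiv_{2T}2\bar W-\bar W\,\mathrm{col}(S',R)\,\bar W.$$
Hence $[W]_{2T}\le8\beta^3+32\beta^7\le\beta_1$.

(b) Put $V=S''Z$, so that $Z=G''V+H''R''Z$. Then $(S'G'')V\equiv_TI-S'H''R''Z$, which gives $[V^{-1}]_T\le2\beta^2$. Since $RG''=(RZ-RH''R''Z)V^{-1}$, we obtain $[RG'']_T\le4\beta^4\varepsilon_0$. ∎

**Lemma 6.** There is a deterministic causal controller, depending only on $\beta$, $k$ and $p$, such that
$$\|z\|\le\exp(ck\log^2\beta)\,\|d\|$$
for every $\beta$-regular $R$ and every $d$.

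*Proof.* Let $\bar T=2^J$ be the least power of two with $\bar T\ge\beta\log(4\beta^4)$. Put
$$\Lambda=25\bar T^2\beta\beta_1/\varepsilon_0,\qquad\Gamma_0=\Lambda^{kJ+2}.$$
Then $\log\Gamma_0=O(k\log^2\beta)$. Fix a sequence of $\beta$-models that is dense among all $\beta$-models in the norm $[\cdot]_\infty$.

*Step 1: a run with a known disturbance bound.* Suppose first that a bound $a\ge\|d\|$ is known. A *run of level $a$* starts with an arbitrary $\beta$-model $U'$ and has rounds $T=1,2,4,\dots,\bar T/2$.

Each round consists of $k$ consecutive experiments of length $2T$. In each experiment, the controller clears its memory and enforces that $S'$, applied to the current segment of $z$, is a single initial impulse. The impulses of a round point along the $k$ coordinate axes in turn. The $i$th experiment of the whole run has amplitude $\alpha_i=a\Lambda^i$.

At the end of a round, divide each of its segments by its amplitude, and let these be the columns of a filter $Z$. Then $S'Z\equiv_{2T}I$. Replace $U'$ by the first model $U''$ in the dense sequence with $[R''Z]_{2T}<\varepsilon_0$. After the last round, clear the memory and enforce $S'z=0$ from then on.

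We prove by induction that round $T$ starts with $[RG']_T\le1/(4\beta^2)$, and that segment $i$ has norm at most $2\beta_1\alpha_i$. For $T=1$, the first claim holds because $R_0G_0'=0$.

Segment $z_i$, viewed as a signal starting at time zero, satisfies $Rz_i=d_i$ on its $2T$ samples. Here $d_i$ is $d$ minus the response of $R$ to the earlier segments. So
$$\|d_i\|\le a+2\beta\beta_1\sum_{1\le l<i}\alpha_l\le5\beta\beta_1\alpha_{i-1}\le\alpha_i.\tag{10}$$
Lemma 5(a) now gives $\|z_i\|\le2\beta_1\alpha_i$.

To bound $RZ$ without a factor depending on $k$, we use time invariance. Stack the samples of each $z_i/\alpha_i$ and each $d_i/\alpha_i$ of the round into the columns of matrices $\bar Z$ and $\bar E$. With $\mathsf N$ the $k\times k$ shift matrix,
$$\bar Z=\mathcal W_1+\mathcal W_2\bar E,\qquad\bar E=\bar E_0-\sum_{l\ge1}\Lambda^{-l}\mathcal R_l\bar Z\mathsf N^l.$$
Here $\mathcal W_1,\mathcal W_2$ are blocks of the convolution matrix of $W$ on $2T$ samples, so their norms are at most $\beta_1$. The $\mathcal R_l$ are blocks of the convolution matrix of $R$, with norms at most $\beta$.

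The matrix $\bar E_0$ collects $d$ and the effect of earlier rounds. As in (10), its $l$th column has norm at most $5\sqrt{\bar T}\beta\beta_1\Lambda^{-l}$. Therefore
$$|\bar E|\le\frac{10\sqrt{\bar T}\beta\beta_1}{\Lambda}+\frac{2\beta\beta_1}{\Lambda}(1+|\bar E|),\qquad\text{so}\qquad|\bar E|\le\frac{24\sqrt{\bar T}\beta\beta_1}{\Lambda}.$$
It follows that $[RZ]_{2T}\le\bar T|\bar E|<\varepsilon_0$. By density, $U''$ exists. Lemma 5(b), applied with $2T$, completes the induction.

For the final model, tameness bounds the tail of $RG'$ from lag $\bar T$ onward by $\beta^2e^{-\bar T/\beta}\le1/(4\beta^2)$. So Lemma 5(a) applies with $T=\infty$. By (10), the final segment has norm at most $\beta_1\alpha_{kJ+1}$. The whole run has norm at most $\Gamma_0a$.

*Step 2: unknown disturbance size.* Apply $v=0$ up to and including the first time $t$ with $e(t)\ne0$. At that time $e(t)=d(t)$. Start a run of level $2\beta|e(t)|$ at time $t+1$. If there is no such time, then $z=0$.

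Abort a run of level $a$ at time $t$ if its model search has just failed, or if its prescribed $v(t)$ would make the norm of the run through time $t$ exceed $\Gamma_0a$. In that case apply $v(t)=0$, and start at time $t+1$ a run of level
$$a'=2a+2\beta\|z_{[0,t]}\|.$$

The signal preceding a run of level $a$ has norm at most $a/(2\beta)$. So the run sees a disturbance of norm at most $\|d\|+a/2$. By Step 1, it can be aborted only if $a<2\|d\|$.

At an abort, $\|z_{[0,t-1]}\|\le2\Gamma_0a$ and $|e(t)|\le\|d\|+2\beta\Gamma_0a$. Hence $a'\le20\beta^2\Gamma_0\|d\|$, and the first level obeys the same bound. The levels at least double, so for $\|d\|<\infty$ some run is never aborted. Its level $a$ gives
$$\|z\|\le2\Gamma_0a\le40\beta^2\Gamma_0^2\|d\|.\qquad∎$$

### D. The Closed-Loop Guarantee

**Theorem 1.** There are absolute constants $c_3,c_4$ with the following property. Let $\kappa\ge2$, $q\ge1$, $0<\delta\le1/2$ and $\varepsilon\le m^{-2}(\delta/\kappa)^{c_3}$. Take any plant in $\mathcal P_\kappa$, any $(\varepsilon,L,\sigma)$-accurate record, and any poisoning of at most $q$ channels. With probability at least $1-\delta$, Algorithm 1 guarantees
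$$\|\mathrm{col}(x,u)\|\le\sqrt m\,\exp\!\big(c_4\,q\log^2(\kappa/\delta)\big)\,\big(|x(0)|+\|w\|+\|\eta\|\big)$$
simultaneously for all online initial states and disturbances.

*Proof.* For large $c_3$, Lemma 3 gives the hypothesis of Lemma 4. So, with probability at least $1-\delta$, $R_c$ is $\beta$-regular and $|\Omega|\le\beta\sqrt m$, where $\beta=(\beta_0/\delta)^{c_1}$. This event does not involve the online signals.

By (6) and Lemma 1, $\|R_c\,\mathrm{col}(v,e)\|\le\beta_0\nu$. Lemma 6 gives $\|\mathrm{col}(v,e)\|\le\exp(ck\log^2\beta)\beta_0\nu$. By (6) again,
$$\|\mathrm{col}(u,y)\|\le\beta_0\beta\sqrt m\,\|\mathrm{col}(v,e)\|.$$
Lemma 1 then bounds $x$. Since $k=100q$ and $\log\beta=O(\log(\kappa/\delta))$, the claim follows. ∎

Let $\Gamma^*$ be the infimum of the gains that some design guarantees with probability at least $1/2$, for every plant in $\mathcal P_\kappa$, every accurate record, and every poisoning of at most $q$ channels.

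**Corollary 1.** Let $\kappa$ exceed an absolute constant, $1\le q\le\min(m,p)$ and $\varepsilon\le m^{-2}(2\kappa)^{-c_3}$. For all sufficiently large $L$,
$$c\,(q\log\kappa+\log^2\kappa)\ \le\ \log\frac{\Gamma^*}{\sqrt m}\ \le\ c'q\log^2\kappa.$$

*Proof.* The upper bound is Theorem 1 with $\delta=1/2$. For the lower bound, use Proposition 3 if $q<100$. Otherwise, use the larger of the bounds in Propositions 2 and 3. ∎

With the $\ell_2$ norm, Theorem 1 gives convergence of the state under square-summable disturbances. With the $\ell_\infty$ norm and gain $\Gamma$, it gives $|Cx(t)|\le\kappa\Gamma\nu$ from time zero, including for the outputs whose records were poisoned.

This is consistent with the impossibility results of [1]. The constraint violation constructed there uses an arbitrarily large output matrix, which $\kappa$ excludes. The non-informativity result there lets every unprotected channel be corrupted. That case is covered here by taking $q$ to be the number of unprotected channels, with no observability condition on the protected ones.

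## V. Example

Consider plants with $m$ inputs and $m$ outputs, a fixed large $\kappa$, and no protected storage. Suppose the record is as in Corollary 1, and one unknown channel may have been rewritten. The results above give the following worst-case gains, where randomized designs are measured by their median.

| Design | Gain | Reason |
|---|---|---|
| Any design that discards the stored outputs | at least $e^{cm}$ | Proposition 2 with $q=m\ge100$ |
| Any deterministic design | at least $(\kappa/3)^{m-1}$ | Proposition 1 |
| Any randomized design | at least $\sqrt m$ | Proposition 3 |
| Algorithm 1 | $O(\sqrt m)$ | Theorem 1 |

Avoiding an exponential transient thus requires both using the suspect data and randomizing. Together they attain the optimal order $\sqrt m$.

## VI. Conclusion

Under the conditioning and accuracy assumptions of Section II, the damage caused by poisoned offline data is exponential in the number of poisoned channels. It is independent of the plant order and of the number of sensors. For fixed large $\kappa$ and $q\le\min(m,p)$, the optimal gain is $\sqrt m\,e^{\Theta(q)}$. For fixed $q$, it is $\sqrt m\,e^{\Theta(\log^2\kappa)}$.

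Two questions remain. When $q$ and $\kappa$ grow together, the exponents in Corollary 1 differ by a factor of order $\min(q,\log\kappa)$. Also, both model selections in Algorithm 1 are nonconvex searches, and we do not know whether the same gain is attainable in polynomial time.

## References

[1] T. Shinohara, H. Sandberg, and K. H. Johansson, "Data-driven control from poisoned data: Fundamental limitations and Secure DeePC," arXiv:2606.20301, 2026.

[2] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, 2005.

[3] J. Coulson, J. Lygeros, and F. Dörfler, "Data-enabled predictive control: In the shallows of the DeePC," *European Control Conference*, 2019.

[4] A. Russo and A. Proutiere, "Poisoning attacks against data-driven control methods," *American Control Conference*, 2021.

[5] V. Digge, M. Vanelli, A. W. Al-Dabbagh, J. M. Hendrickx, and G. Bianchin, "Data poisoning attacks can systematically destabilize data-driven control synthesis," arXiv:2604.08392, 2026.

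[6] S. J. Cusumano and K. Poolla, "Adaptive control of uncertain systems: A new approach," *American Control Conference*, 1988.

[7] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," *Conference on Learning Theory*, 2021.

[8] X. Chen, U. Ghai, E. Hazan, and A. Megretski, "Robust online control with model misspecification," arXiv:2107.07732, 2021.

[9] Y. Hu, A. Wierman, and G. Qu, "On the sample complexity of stabilizing LTI systems on a single trajectory," arXiv:2202.07187, 2022.

[10] D. Ho, "Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty," arXiv:2608.13651, 2026.

[11] M. Boveiri and P. Mohajerin Esfahani, "Discrete-time adaptive control in high dimensions: Near dimension-free performance via mirror descent," arXiv:2608.02256, 2026.

[12] D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," *AISTATS*, 2021.

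[13] F. Hansen, G. Franklin, and R. Kosut, "Closed-loop identification via the fractional representation: Experiment design," *American Control Conference*, 1989.

[14] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Review*, vol. 53, 2011.

[15] J. Coulson, H. van Waarde, and F. Dörfler, "Robust fundamental lemma for data-driven control," arXiv:2205.06636, 2022.

[16] M. Vidyasagar, *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.

[17] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[18] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

[19] M. Rosenblum, "A corona theorem for countably many functions," *Integral Equations and Operator Theory*, vol. 3, 1980.

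[20] N. K. Nikolski, *Treatise on the Shift Operator*. Springer, 1986.
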